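# Codes that Correct Any Number of Backtracking Errors of Any Lengths in Nanopore Sequencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nanopore channel that reports the compositions of the length-$\ell$ windows of a $q$-ary sequence. The reading starts at the first window, ends at the last, and never skips forward. An adversary may send it back any distance, any number of times, and there is no other noise. Earlier codes for backtracking in this channel assume one fixed distance. We prove that zero-error codes of positive asymptotic rate exist if and only if $q\ge4$, or $q=3$ and $\ell\ge2$. In particular, the DNA alphabet suffices for every window length. These codes are explicit, and are decoded in time proportional to the product of the input and output lengths. By a counting argument we also show that, for fixed $\ell$ and $q\to\infty$, the optimal asymptotic rate is $\log_q(q-1-1/q+O(q^{-2}))$ when $\ell=1$, and $\log_q(q-O(1/q))$ when $\ell\ge2$.

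**Index Terms.** Nanopore sequencing, backtracking, zero-error capacity, square-free sequences

## I. Introduction

Data stored in DNA is useful only if it can be read back reliably. A nanopore sequencer reads a strand by drawing it through a narrow opening and measuring a signal that depends on the $\ell$ bases inside. The strand does not move steadily. It may stall or slip back, so that parts of it are measured again [10].

An information-theoretic model of the sequencer was given in [11]. Codes for the version in which each window reveals only its composition were developed in [1], and adversarial deletions of ordered windows were recently treated in [15], [16]. Backtracking was studied by Yu, Ye and Schwartz [18]. They assumed that every slip has the same known length $k$, and modeled it as a tandem duplication in the vector of compositions. For an unbounded number of errors they found the optimal asymptotic rate when $\ell\mid k$, and bounded it for other $k,\ell\ge2$.

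Duplications of a fixed length are well understood [6], [9], because a $k$-step derivative turns them into insertions of zeros. This tool is lost when lengths vary. For any number of errors, optimal rates were found for lengths at most two in [6] and at most three in [8]. A single long duplication was treated in [4]. The coding result closest to ours is that of Yu and Schwartz [17], who obtained positive rates when the duplications are pairwise disjoint or share one length. In combinatorics on words, Pratt-Hartmann [12] studied the sequences read along walks with steps in $\{-1,0,1\}$.

In this paper we place no restriction on the slips. Their number and lengths are unbounded, and a slip may occur while the sequencer is still recovering from earlier ones. The resulting channel contains that of [18] for all $k$ at once, as well as both settings of [17]. It is not clear in advance that its rate can be positive. Once every letter has been seen, the adversary can jump to a distant occurrence of a letter, and a fixed alphabet cannot label the positions.

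Our main contribution is to determine exactly when the optimal rate is positive. This happens if and only if $q\ge4$, or $q=3$ and $\ell\ge2$. For $q=4$ our explicit codes have asymptotic rate at least $1/34$ for every $\ell$, and rate tending to $1/2$ as $\ell\to\infty$. For fixed $\ell$ and large $q$ we find the exponential growth rate of optimal codes up to a vanishing error. When $\ell=1$ it agrees, to within $O(q^{-2})$, with the growth rate for duplications of length at most two. Table I collects the results.

The codes rest on *echo-free* sequences, a strengthening of Thue's square-free sequences [14]. They take the role that irreducible sequences play in [6].

Section II defines the channel. Section III introduces echo-free sequences and their decoder. Sections IV and V give codes over small and large alphabets, Section VI proves the upper bounds, and Section VII lists open problems.

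## II. Preliminaries

Write $[i,j]\triangleq\{i,\dots,j\}$ and $[n]\triangleq[1,n]$. The *factors* of a sequence $\mathbf y$ are the sequences $\mathbf y[i,j]\triangleq(y_i,\dots,y_j)$, where positions outside $\mathbf y$ are ignored. A map on letters is applied to a sequence entry by entry. We write $\overline{\mathbf y}$ for the result of collapsing each run of equal letters of $\mathbf y$ to one letter.

As in [18], the *composition* of $\mathbf x\in\mathbb Z_q^n$ is the formal sum $c(\mathbf x)\triangleq\mathsf z_{x_1}+\dots+\mathsf z_{x_n}$. With $R_j\triangleq c(\mathbf x[j-\ell+1,j])$, the *$\ell$-read vector* of $\mathbf x$ is
$$\mathcal R_\ell(\mathbf x)\triangleq(R_1,\dots,R_{n+\ell-1}).$$
We call $\mathcal K_\ell(\mathbf x)\triangleq(R_\ell,\dots,R_n)$ its *core*. When $\ell=1$ we identify both with $\mathbf x$.

**Definition 1.** A *walk* is a non-empty integer sequence $\mathbf p=(p_1,\dots,p_T)$ with $p_{t+1}\le p_t+1$ for all $t$. A step with $p_{t+1}=p_t+1-k$, $k\ge1$, is a *backtrack of length $k$*. Let $\mathbf y$ have length $N$. A walk *on* $\mathbf y$ has its entries in $[N]$, and its *trace* is $(y_{p_1},\dots,y_{p_T})$. It is *complete* if $p_1=1$ and $p_T=N$. The ball $B(\mathbf y)$ is the set of traces of complete walks on $\mathbf y$.

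**Example 2.** The walk $(1,2,3,2,1,2,3,4,2,2,3,4)$ has backtracks of lengths $2,2,3,1$. It shows that $012101231123\in B(0123)$.

**Definition 3.** A code $\mathcal C\subseteq\mathbb Z_q^n$ *corrects arbitrary backtracking* if the balls $B(\mathcal R_\ell(\mathbf x))$, $\mathbf x\in\mathcal C$, are pairwise disjoint. The largest size of such a code is $A_{q,\ell}(n)$, and
$$\mathsf{cap}(q,\ell)\triangleq\limsup_{n\to\infty}\frac1n\log_qA_{q,\ell}(n).$$

We use three simple facts throughout. A walk that moves from $u$ to a larger value $v$ visits all of $[u,v]$ on the way. For any map $\phi$ on letters, $\phi(B(\mathbf y))=B(\phi(\mathbf y))$. Finally, $B(\mathbf y)\subseteq B(\overline{\mathbf y})$, since replacing each position by the index of its run turns a complete walk into a complete walk.

A tandem duplication of length $k$ replaces a factor $\mathbf v$ of length $k$ by $\mathbf v\mathbf v$.

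**Lemma 4.** For every $k$, each sequence obtained from $\mathbf y$ by tandem duplications of length $k$ belongs to $B(\mathbf y)$.

*Proof:* Apply the duplications to $(1,\dots,N)$, and extend the resulting sequence $\mathbf p$ by $N+1,N+2,\dots$. We show by induction that $\mathbf p$ is a walk with $p_{t+k}\ge p_t$ for all $t$. Duplicating $p_t,\dots,p_{t+k-1}$ only inserts zeros among the differences $p_{s+k}-p_s$. The one new step goes from $p_{t+k-1}$ to $p_t\le p_{t+k}\le p_{t+k-1}+1$. ∎

**Remark 5.** Disjoint duplications of any lengths also stay in $B(\mathbf y)$. Successive duplications of different lengths need not. For example, $012\to012012\to01202012$ places $2$ directly after $0$, which a reading that never skips cannot do. Our codes are not claimed to correct that mutation channel.

Let $\operatorname{sum}(\cdot)$ map a composition to the sum of its letters in $\mathbb Z_q$. Once the first $\ell-1$ letters of $\mathbf x\in\mathbb Z_q^n$ are fixed, the map
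$$\mathbf x\mapsto\operatorname{sum}(\mathcal K_\ell(\mathbf x))\tag{1}$$
is a bijection onto $\mathbb Z_q^{n-\ell+1}$, since each window sum determines the next letter.

**Lemma 6.** Let $n\ge\ell$ and $\mathbf z\in B(\mathcal R_\ell(\mathbf x))$. Deleting from $\mathbf z$ all compositions of fewer than $\ell$ letters leaves an element of $B(\mathcal K_\ell(\mathbf x))$.

*Proof:* A walk enters $[\ell,n]$ from below only at $\ell$, and leaves it upward only from $n$. Hence the visits of a complete walk to $[\ell,n]$ begin at $\ell$ and end at $n$. If two successive visits are separated by an excursion, then the earlier is at $n$ or the later is at $\ell$. In both cases they form a legal step. ∎

## III. Correcting Arbitrary Backtracking

A square is a factor that can be read both immediately before and immediately after some cut. We now allow both readings to backtrack.

**Definition 7.** An *echo* of $\mathbf y$ at $i$ is a pair of walks $(a_1,\dots,a_T)$ and $(b_1,\dots,b_T)$ on $\mathbf y$ with the same trace, such that
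$$a_t\le i<b_t\ \text{ for all }t,\qquad a_T=i,\qquad b_1=i+1.$$
A sequence without an echo is *echo-free*. The number of echo-free sequences in $\mathbb Z_q^n$ is $E_q(n)$.

Every square gives an echo. The sequence $0121012$ is square-free, but has the echo $(2,1,2,3)$, $(4,5,6,7)$ at $i=3$. Factors of an echo-free sequence are echo-free, and if $\phi(\mathbf y)$ is echo-free then so is $\mathbf y$.

**Theorem 8.** Let $\mathbf y$ be echo-free of length $N$, let $\mathbf z\in B(\mathbf y)$, and let $1\le i<N$. Let $t$ be the largest index with $\mathbf z[1,t]\in B(\mathbf y[1,i])$. Then $t<|\mathbf z|$ and $z_{t+1}=y_{i+1}$.

Consequently, distinct echo-free sequences, of any lengths, have disjoint balls. Over a fixed alphabet, $\mathbf y$ can be recovered from $\mathbf z$ in $O(N|\mathbf z|)$ operations.

*Proof:* Let $\mathbf z$ be the trace of the complete walk $\mathbf p$. The index $t$ exists, because the first visit of $\mathbf p$ to $i$ qualifies. Let $(a_1,\dots,a_t)$ be a complete walk on $\mathbf y[1,i]$ with trace $\mathbf z[1,t]$.

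Suppose $p_t>i$, and take the least $s$ with $p_s,\dots,p_t>i$. Then $p_s=i+1$, so $(a_s,\dots,a_t)$ and $(p_s,\dots,p_t)$ form an echo. Hence $p_t\le i$, and in particular $t<|\mathbf z|$.

Let $t'\ge t$ be least with $p_{t'+1}>i$. Then $p_{t'}=i$ and $p_{t'+1}=i+1$. Since $a_t=i$, the sequence $(a_1,\dots,a_t,p_{t+1},\dots,p_{t'})$ is a complete walk on $\mathbf y[1,i]$ with trace $\mathbf z[1,t']$. Maximality gives $t'=t$, so $z_{t+1}=y_{i+1}$.

The decoder therefore sets $y_1=z_1$ and applies this rule until $t=|\mathbf z|$, which happens exactly when $i=N$. To find $t$, put $u_1=1$ and
$$u_{s+1}=\max\{j\le\min(i,u_s+1):y_j=z_{s+1}\},$$
stopping if the set is empty. By induction, $u_s$ is the largest endpoint of a walk on $\mathbf y[1,i]$ that starts at $1$ and has trace $\mathbf z[1,s]$. Thus $t$ is the last $s$ with $u_s=i$. With a table of last occurrences of letters, each $i$ takes $O(|\mathbf z|)$ operations. ∎

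**Construction A.** For $n\ge\ell$, take all $\mathbf x\in\mathbb Z_q^n$ that begin with $\ell-1$ zeros and for which $\operatorname{sum}(\mathcal K_\ell(\mathbf x))$ is echo-free.

**Corollary 9.** Construction A corrects arbitrary backtracking. Hence $A_{q,\ell}(n)\ge E_q(n-\ell+1)$.

*Proof:* Reduce the output to the core by Lemma 6, apply $\operatorname{sum}$, decode by Theorem 8, and invert (1). ∎

It remains to show that long echo-free sequences exist, and that there are many of them.

## IV. Codes over Small Alphabets

We certify the absence of echoes by moving two pointers apart so that they never see the same letter. Such schedules are familiar from Winkler's clairvoyant-demon problem (see [3]).

Let $\mathbf y$ be indexed by $\mathbb Z$. Call an interval $[a,b]$ *free* if $y_a\ne y_b$. An *escape* from $i$ is an infinite chain of free intervals that starts with $[i,i+1]$ and grows by one position at a time.

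**Lemma 10.** If there is an escape from $i$, then there is no echo at $i$.

*Proof:* Let $[\alpha_d,\beta_d]$ be the interval of the escape with $\beta_d-\alpha_d=d$. Say that a pair $(a,b)$ with $d=b-a\ge1$ is *behind* if $a<\alpha_d$, or equivalently $b<\beta_d$.

Suppose there is an echo at $i$. None of its pairs $(a_t,b_t)$ is free. Since $b_1=i+1\le\beta_d$ for all $d$, the first pair is behind. Suppose $(a_t,b_t)$ is behind and has difference $d$. The next pair $(a,b)$ satisfies $a\le\alpha_d$ and $b\le\beta_d$. Put $d'=b-a$. If $d'\le d$ then $a\le\alpha_{d'}$, and if $d'\ge d$ then $b\le\beta_{d'}$. Equality would make $[a,b]$ free, so this pair is behind as well. By induction the last pair is behind, which contradicts $a_T=i$. ∎

We next fix a marker sequence. Interleaving data with a fixed sequence follows the idea of synchronization strings [5]. Our sequence is a relative of the paperfolding sequences used to avoid repetitions in [7]. For $j=2^vu$ with $u$ odd, define
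$$\sigma(j)\triangleq\begin{cases}0&u\equiv1,3\pmod 8,\\1&u\equiv5,7\pmod8,\end{cases}$$
and let $\sigma(0)\triangleq0$.

**Lemma 11.** For every odd integer $g$ there are integers $g_1=g,g_2,g_3,\dots$ such that, for all $D\ge1$,
$$g_D-g_{D+1}\in\{1,3\}\qquad\text{and}\qquad\sigma(g_D)\ne\sigma(g_D+4D).$$

*Proof:* We arrange that $g_D$ and $D$ have the same $2$-adic valuation. Suppose $g_{2^k}=2^ku$ with $u$ odd. Choose $\alpha\in\{1,3\}$ with $u-\alpha\equiv2\pmod4$, and set $g_{2^k+r}=2^ku-\alpha r$ for $r\in[2^k]$. For $r<2^k$ this has the valuation of $r$, which is that of $2^k+r$. For $r=2^k$ it has valuation $k+1$.

Now write $g_D=2^vu$ and $D=2^vw$ with $u,w$ odd. The odd part of $g_D+4D$ is $u+4w\equiv u+4\pmod 8$, so the two values of $\sigma$ differ. ∎

Over four letters, we repeat the cycle $0123$ and insert detours. Every third place holds a marker detour, and a few other places hold data.

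**Construction B.** Choose $\tau_e$, $e\in\mathbb Z$, subject to
$$\tau_e\in\begin{cases}\{2+\sigma(e/3)\}&3\mid e,\\ \{0,2\}&e\equiv1\pmod{24},\\ \{0,3\}&e\equiv-1\pmod{24},\\ \{0\}&\text{otherwise.}\end{cases}$$
With letters reduced modulo $4$, let $\mathbf w_e=(e)$ if $\tau_e=0$, and $\mathbf w_e=(e,e+\tau_e)$ otherwise. Set $\mathbf y=\cdots\mathbf w_{-1}\mathbf w_0\mathbf w_1\cdots$.

Note that $\tau_e=2$ for $e\equiv3\pmod{24}$ and $\tau_e=3$ for $e\equiv-3\pmod{24}$. We need three properties.

- **(P1)** If $e\equiv1\pmod3$ then $\tau_e\ne3$. If $e\equiv2\pmod3$ then $\tau_e\ne2$.
- **(P2)** If $3\nmid e$, then $\{\tau_{e-1},\tau_{e+1}\}\ne\{2,3\}$.
- **(P3)** Suppose exactly one of $e,f$ is divisible by $3$. If both are even, or if $f-e\equiv4\pmod8$, then $\tau_e\ne\tau_f$.

The first is immediate. In (P2), both values can be non-zero only when the two indices are $\{1,3\}$ or $\{-3,-1\}$ modulo $24$, and then they are equal. In (P3), one value is non-zero. Both can be non-zero only when the indices are $\{1,-3\}$ or $\{-1,3\}$ modulo $24$, and then they differ.

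Call the first position of $\mathbf w_e$ its *head*. For $e\le f$ with $e\equiv f\pmod4$, let $\langle e,f\rangle$ be the interval from the head of $\mathbf w_e$ to the head of $\mathbf w_{f+1}$. This interval is free.

**Lemma 12.** Let $\alpha\in\{1,2,3\}$ and $(e',f')=(e-\alpha,f+4-\alpha)$. Assume $\tau_{e'}\ne\tau_{f'}$, and also
$$3\mid f\ \text{ if }\alpha=1,\qquad\{\tau_{e-1},\tau_{f+1}\}\ne\{2,3\}\ \text{ if }\alpha=2,\qquad3\mid e\ \text{ if }\alpha=3.$$
Then $\langle e,f\rangle$ can be grown to $\langle e',f'\rangle$, one position at a time, through free intervals. We call this an *$\alpha$-move*.

*Proof:* We first bring the left end to the head of $\mathbf w_{e'+1}$ and the right end to the head of $\mathbf w_{f'}$. Subtract $e$ from all letters, so that the ends initially show $0$ and $1$. Letters in parentheses may be absent.

- If $\alpha=1$, the left end stays at $0$. By (P1), the right end runs through $1,(3),2,(1),3$.
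- If $\alpha=3$, the right end stays at $1$. By (P1), the left end runs through $0,(2),3,(0),2$.
- If $\alpha=2$ and neither $\tau_{e-1}$ nor $\tau_{f+1}$ equals $2$, first move the left end through $0,(2),3$, and then the right end through $1,(0),2$.
- If $\alpha=2$ and neither equals $3$, first move the right end through $1,(3),2$, and then the left end through $0,(1),3$.

In no case do the ends show the same letter.

Return to the original letters. The left end shows $e'+1$, the right end shows $e'$, and they must cross $\mathbf w_{e'}$ and $\mathbf w_{f'}$ respectively. Since $\tau_{e'}\ne\tau_{f'}$, at least one of these blocks has a second letter. Such letters lie in $\{e'+2,e'+3\}$, and differ if both exist. Move each end whose block has a second letter onto that letter. Then move the ends to their destinations, beginning with the end that has not yet moved, if there is one. ∎

**Theorem 13.** Every sequence of Construction B is echo-free. Hence $E_4(n)\ge4^{\lfloor n/34\rfloor}$, and for all $q\ge4$ and $\ell\ge1$,
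$$\mathsf{cap}(q,\ell)\ge\tfrac1{34}\log_q4.$$

*Proof:* We build an escape from each $i$. The interval $[i,i+1]$ lies in some $\langle e,e\rangle$. The two or three letters of the latter are distinct, so we can grow to it.

Write $e=3g+r$ with $g$ odd and $r\in[3,8]$, and abbreviate $\langle3g+a,3g+b\rangle$ to $(a,b)$. One of the following routes leads to $(0,12)$. Arrows are labeled by $\alpha$.
$$\begin{aligned}
&(3,3)\xrightarrow{1}(2,6)\xrightarrow{1}(1,9)\xrightarrow{1}(0,12),&\quad&(4,4)\xrightarrow{2}(2,6)\xrightarrow{1}(1,9)\xrightarrow{1}(0,12),\\
&(5,5)\xrightarrow{2}(3,7)\xrightarrow{2}(1,9)\xrightarrow{1}(0,12),&&(6,6)\xrightarrow{3}(3,7)\xrightarrow{2}(1,9)\xrightarrow{1}(0,12),\\
&(7,7)\xrightarrow{2}(5,9)\xrightarrow{2}(3,11)\xrightarrow{3}(0,12),&&(8,8)\xrightarrow{2}(6,10)\xrightarrow{3}(3,11)\xrightarrow{3}(0,12).
\end{aligned}$$
We check the hypotheses of Lemma 12. The divisibility conditions are visible. A $2$-move in the first place is allowed by (P2), and one in the second place by (P1). After the first move the indices differ by $4$, and after the second both are even, so (P3) gives $\tau_{e'}\ne\tau_{f'}$. After the third move this follows from $\sigma(g)\ne\sigma(g+4)$.

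Now take $g_1=g,g_2,\dots$ from Lemma 11. We pass from $\langle3g_D,\,3g_D+12D\rangle$ to the corresponding interval for $D+1$ by three $\alpha$-moves, where $\alpha=g_D-g_{D+1}$. If $\alpha=1$ the second index stays divisible by $3$, and if $\alpha=3$ the first does, as required.

For the current interval $\langle e,f\rangle$, the congruence $e\equiv(f-e)/4\pmod2$ holds at $\langle3g,3g+12\rangle$ and is preserved by these moves. Thus either both indices are even or $f-e\equiv4\pmod8$, and (P3) applies after the first two moves. After the third, the two values of $\tau$ differ by Lemma 11. This completes the escape, and Lemma 10 shows that $\mathbf y$ is echo-free.

The factor $\mathbf w_0\cdots\mathbf w_{24m-1}$ has at most $34m$ letters and involves $2m$ binary choices. If two sets of choices first differ at $e$, the sequences differ immediately after the head of $\mathbf w_e$. Hence $E_4(n)\ge4^m$ for $n\ge34m$. The bound on the rate follows from Corollary 9. ∎

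Three letters can imitate four as soon as the window holds two letters.

**Theorem 14.** For $\ell\ge2$ we have $A_{3,\ell}(n)\ge E_4(\lfloor n/\ell\rfloor)$. Hence $\mathsf{cap}(3,\ell)\ge\frac1{34\ell}\log_34$.

*Proof:* Let $\phi$ send a ternary composition that uses one letter to $3$, and one that uses exactly two letters to the missing letter. No other compositions will occur in the core.

Let $\mathbf y\in\mathbb Z_4^N$ be echo-free, with $N=\lfloor n/\ell\rfloor$. Its adjacent letters differ. Whenever $y_i=3$, choose $b_i\in\{0,1,2\}$ different from the neighbors of $y_i$. Begin $\mathbf x$ with a window of $\phi$-value $y_1$, using $b_1^\ell$ if $y_1=3$.

To pass from $y_i$ to $y_{i+1}$, let $b=b_i$ if $y_i=3$, let $b=b_{i+1}$ if $y_{i+1}=3$, and otherwise let $b$ be the ternary letter different from both. Append $b$ until the window ends in $b^{\ell-1}$. This does not change the set of letters in the window. Then append $b$ if $y_{i+1}=3$, and otherwise append the ternary letter outside $\{b,y_{i+1}\}$. The window now has $\phi$-value $y_{i+1}$.

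This uses at most $\ell N$ letters. Pad to length $n$ by $x_j=x_{j-\ell}$, which repeats the last composition. Then $\overline{\phi(\mathcal K_\ell(\mathbf x))}=\mathbf y$, so Lemma 6 and Theorem 8 recover $\mathbf y$ from any output. ∎

Longer windows allow better rates over the DNA alphabet. We use Dyck words to tell prefixes from suffixes, as is done for cross-bifix-free sets [2]. A Dyck word is a balanced binary word in which no prefix has more ones than zeros. There are $C_m=\frac1{m+1}\binom{2m}m$ of length $2m$.

**Construction C.** Let $\ell\ge5$ and $m=\lfloor(\ell-1)/2\rfloor$. For $r\in\mathbb Z$, let $\mathbf u_r$ be $0\mathbf d_r$ if $\ell$ is odd and $0\mathbf d_r1$ if $\ell$ is even, where $\mathbf d_r$ is any Dyck word of length $2m$. Let $\mathbf v_r\in\{2,3\}^\ell$ be such that, for each $j\in[4]$, the number of threes in $\mathbf v_r[1,j]$ is congruent to $\sigma(4r+j)$ modulo $2$. The codewords are the length-$n$ prefixes of the sequences $\mathbf u_0\mathbf v_0\mathbf u_1\mathbf v_1\cdots$, with $\mathbf u_0$ fixed.

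**Theorem 15.** Construction C corrects arbitrary backtracking. Hence, for $\ell\ge5$,
$$\mathsf{cap}(4,\ell)\ge\frac{\ell-4+\log_2C_m}{4\ell}=\frac12-O\!\left(\frac{\log\ell}{\ell}\right).$$

*Proof:* Let $\mathbf y$ be the sequence of window compositions of $\cdots\mathbf u_0\mathbf v_0\mathbf u_1\mathbf v_1\cdots$. A non-empty proper prefix of $\mathbf u_r$ has more zeros than ones, and a non-empty proper suffix does not. This comparison, together with the number of letters from $\{2,3\}$, determines the position of a window modulo $2\ell$. So $[a,b]$ is free whenever $2\ell\nmid b-a$.

For $j\in[4]$, let $h_{4r+j}$ be the position of the window that ends at the $j$th letter of $\mathbf v_r$. Then $h_{k+4}=h_k+2\ell$, and $y_{h_k}$ determines $\sigma(k)$. Given $i$, choose an odd $g$ with $h_g\le i<h_{g+4}$. By Lemma 11, the intervals $[h_{g_D},h_{g_D+4D}]$ are increasing and free, and the ends of the $D$th differ by $2\ell D$. Any chain that grows from $[i,i+1]$ through all of them is therefore an escape.

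Thus the codewords have echo-free cores, and these are distinct by (1). Lemma 6 and Theorem 8 apply. Each pair $\mathbf u_r\mathbf v_r$, $r\ge1$, has $C_m2^{\ell-4}$ possible values, which gives the rate. ∎

**Remark 16.** The same argument, with $h_k=k$ and period $4$, shows that $y_j=(j\bmod4,\sigma(j))$ is echo-free. Attaching an arbitrary data symbol to each letter gives $\lfloor q/8\rfloor^n$ explicit echo-free sequences in $\mathbb Z_q^n$.

## V. Codes over Large Alphabets

Remark 16 loses a factor of $8$ in the growth rate, which we now remove by counting. The difficulty is that an echo may revisit positions many times, so its length need not reflect the number of equalities it forces. We show that every sequence with an echo has a factor containing many equalities that are cheap to describe.

A *pattern* of *width* $w$ is a partition of $[w]$. Its *rank* is $w$ minus the number of classes. A sequence of length $w$ *fits* the pattern if it is constant on each class. Exactly $q^{w-r}$ sequences over $\mathbb Z_q$ fit a pattern of rank $r$.

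**Lemma 17.** For each $r\ge3$ there is a set $\mathcal P_r$ of at most $2^{192r}$ patterns, each of rank $r$ and width at most $32r$, with the following property. Every sequence with an echo, over any alphabet, has a factor of the form $aa$ or $abab$, or a factor that fits a pattern in some $\mathcal P_r$.

*Proof:* Take an echo $(a_t),(b_t)$, $t\in[T]$, at $i$, with $T$ minimal. Then
$$\text{there are no }s<t\text{ with }a_t\le a_s\text{ and }b_t\le b_s.\tag{2}$$
Otherwise, deleting the times $s+1,\dots,t$ would leave a shorter echo. (If $t=T$, then $a_s=i$.) In particular, the pairs $(a_t,b_t)$ are distinct.

For a non-empty interval $S\subseteq[T]$, let $a(S)$ and $b(S)$ be the sets of positions visited during $S$. Let $G_S$ be the bipartite graph on these sets with edges $\{a_t,b_t\}$, $t\in S$. The sequence is constant on each component of $G_S$, and each component meets both sides. Call $S$ *dense* if $|S|\ge4|a(S)|$. In each case below we choose an interval $S$, and write $\omega=|a(S)|$, $\rho=|b(S)|$, and $\kappa$ for the number of components of $G_S$.

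**Case 1: $[T]$ is not dense.** Take $S=[T]$. Since $a_T=i$ and $b_1=i+1$, we have $a(S)=[i-\omega+1,i]$ and $b(S)=[i+1,i+\rho]$. The components define a pattern on the union of these intervals. Its rank is $r=\omega+\rho-\kappa\ge\max(\omega,\rho)$, so its width is at most $2r$, and $|S|<4r$.

Suppose $r\le2$ and $y_i\ne y_{i+1}$. Then $\omega,\rho\le2$, which forces $a_1=i-1$ and $b_T=i+2$. This gives a factor $abab$.

**Case 2: $[T]$ is dense.** Let $S$ be a shortest dense interval. Removing its last element shows that $|S|=4\omega$. Moreover, $S$ cannot be split into two non-empty intervals $S_1,S_2$ with $a(S_1)\cap a(S_2)=\emptyset$, since one of them would be dense.

We claim that $a(S)$ and $b(S)$ are intervals. If either has a gap, the corresponding walk lies first above the gap and then below it, which splits $S$ into $S_1,S_2$. For a gap in $a(S)$, the sets $a(S_1)$ and $a(S_2)$ are plainly disjoint. For a gap in $b(S)$, they are disjoint by (2). Both are impossible.

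Call a position in $a(S)$ *repeated* if it is visited at least twice during $S$. Let $M$ be the number of repeated positions. We claim that
$$M\ge\omega/4.\tag{3}$$
We may assume $M<\omega$. Let $J$ be a maximal interval of repeated positions, and consider the maximal subintervals of $S$ during which $a_t\in J$. Between two of them the walk visits $\max J+1$ or $\min J-1$, and each of these is visited at most once. So there are at most three such subintervals. Each is a proper subinterval of $S$, hence not dense, hence of length less than $4|J|$. Summing over $J$ gives
$$4\omega=|S|\le(\omega-M)+12M,$$
which implies (3).

The components define a pattern of rank $\omega-\kappa$ on $a(S)$, and one of rank $\rho-\kappa$ on $b(S)$. The edges are distinct, so a component with $m$ repeated positions has at least $m+2$ vertices. The two ranks therefore sum to at least $M$. Also, some position of $a(S)$ has at least four neighbors, so $\rho-\kappa\ge3$. Take the pattern with the larger rank $r$. Then $r\ge\max(3,\omega/8)$, and its width is at most $|S|\le32r$.

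Let $\mathcal P_r$ consist of all patterns of rank $r$ that arise in either case. Such a pattern is determined by two walks of a common length $L\le32r$, each up to translation, and by one of three options: both sides, the first, or the second. The values of each walk $\mathbf p$ form an interval. So the $L-1$ non-negative integers $p_t+1-p_{t+1}$ sum to at most $2(L-1)$, which leaves at most $\binom{3(L-1)}{L-1}\le8^{L-1}$ possibilities. Hence
$$|\mathcal P_r|\le3\sum_{L\le32r}64^{L-1}\le2^{192r}.\qquad∎$$

We combine this with the inductive counting method of [13].

**Lemma 18.** Let $G_n\ge0$, with $G_0=1$ and $G_n=0$ for $n<0$. Suppose that, for some family of pairs of positive integers $(w_\pi,r_\pi)$,
$$G_{n+1}\ge qG_n-\sum_\pi q^{w_\pi-r_\pi}G_{n+1-w_\pi}\qquad\text{for all }n\ge0.$$
If $\lambda>0$ satisfies
$$\lambda+\lambda\sum_\pi(q/\lambda)^{w_\pi}q^{-r_\pi}\le q,\tag{4}$$
then $G_n\ge\lambda^n$ for all $n\ge0$.

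*Proof:* Assume $G_{m+1}\ge\lambda G_m$ for all $m<n$. Then $G_{n+1-w}\le\lambda^{1-w}G_n$ for every $w\ge1$. Substituting this and using (4) gives $G_{n+1}\ge\lambda G_n$. ∎

**Theorem 19.** Fix $\ell$ and let $q\to\infty$. Then
$$q^{\mathsf{cap}(q,\ell)}\ge\begin{cases}q-1-1/q-O(q^{-2})&\ell=1,\\ q-O_\ell(1/q)&\ell\ge2.\end{cases}$$

*Proof:* **Case 1: $\ell=1$.** Let $G_n$ count the sequences in $\mathbb Z_q^n$ with none of the factors in Lemma 17. These are echo-free. A one-letter extension of such a sequence can fail only at a suffix. At most $G_n$ extensions end in a factor $aa$, and at most $G_{n-1}$ in a factor $abab$. At most $q^{w-r}G_{n+1-w}$ end in a factor fitting a given pattern of width $w$ and rank $r$.

Thus Lemma 18 applies with the pairs $(1,1)$, $(2,2)$, and those of the sets $\mathcal P_r$. For large $q$ and $\lambda\in[q-2,q]$ we have $q/\lambda\le2$, and the left side of (4) is at most
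$$\lambda+1+\frac1\lambda+q\sum_{r\ge3}\left(\frac{2^{224}}q\right)^r\le\lambda+1+\frac1q+\frac C{q^2}$$
for an absolute constant $C$. Take $\lambda=q-1-1/q-C/q^2$ and use Corollary 9.

**Case 2: $\ell\ge2$.** We now allow isolated repetitions in the core. To *stretch* a pattern, replace some of its positions, possibly none, by two adjacent positions in the same class. A pattern of width $w$ has at most $2^w$ stretched versions. Their widths are at most $2w$, and their ranks are no smaller than the original.

Write $\mathbf y=\operatorname{sum}(\mathcal K_\ell(\mathbf x))$, which is empty if $|\mathbf x|<\ell$. Call $\mathbf x$ *good* if:

- (a) there is no $j$ with $x_{j-\ell}=x_{j-\ell+1}=x_j$;
- (b) no factor of $\mathbf y$ fits $aaa$, a stretched version of $abab$, or a stretched version of a pattern in some $\mathcal P_r$.

Prefixes of good sequences are good. Condition (a) forbids a pattern of width $\ell+1$ and rank $2$. For (b), note that the last $w$ letters of $\mathbf x$ are determined by its earlier letters and the last $w$ letters of $\mathbf y$. Hence Lemma 18 applies to the number of good sequences. For $\lambda\in[q/2,q]$, the sum in (4) is at most
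$$O_\ell(q^{-2})+\sum_{r\ge3}(2^{288}/q)^r=O_\ell(q^{-2}).$$
So there are at least $\lambda^n$ good sequences of length $n$, with $\lambda=q-O_\ell(1/q)$. Our code consists of those with the most common prefix of length $\ell-1$.

Consecutive entries of the core satisfy
$$R_j-R_{j-1}=\mathsf z_{x_j}-\mathsf z_{x_{j-\ell}},\tag{5}$$
so they are equal exactly when their sums are. Therefore $\operatorname{sum}(\overline{\mathcal K_\ell(\mathbf x)})=\overline{\mathbf y}$. By (b) and Lemma 17, $\overline{\mathbf y}$ is echo-free, and hence so is $\overline{\mathcal K_\ell(\mathbf x)}$. The receiver recovers this collapsed core by Lemma 6 and Theorem 8.

It remains to show that the collapsed core determines the codeword. Suppose codewords $\mathbf x\ne\mathbf x'$ share it, and first differ at position $j$. Then $j>\ell$. The two codewords have the same sequence of non-zero differences (5). Their differences agree before $j$ and disagree at $j$. So one of them, say $\mathbf x$, has a zero difference at $j$, and its next non-zero difference is $\mathsf z_{x'_j}-\mathsf z_{x_{j-\ell}}$. Since $aaa$ is forbidden, this difference occurs at $j+1$. It follows that $x_{j-\ell+1}=x_{j-\ell}=x_j$, contradicting (a). ∎

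**Remark 20.** Theorem 12 in the arXiv version of [18] states that, for $k=1$ and $\ell\ge2$, the optimal rate is $\log_q(q-1)$. By Lemma 4 this conflicts with Theorem 19. The formula is too small, because its proof identifies $\mathsf z_a-\mathsf z_b$ with $a-b$, which loses information. For a direct check, take $q=\ell=2$ and concatenate blocks $001$ and $0011$. After runs are collapsed, these blocks contribute the window weights $01$ and $0121$. Distinct block sequences remain distinguishable, so the rate for $k=1$ is at least $1/4$, whereas the formula gives $0$.

## VI. Upper Bounds

All our upper bounds come from one lemma, which expresses that two pointers on a line cannot pass each other. Call an integer sequence *slow* if adjacent entries differ by at most $1$. The *range* of a factor is its set of values. The *profile* of a slow sequence is the pair formed by the set of ranges of its prefixes and the set of ranges of its suffixes. Each of these sets is a chain of intervals that starts with a single point and grows by one point at a time.

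**Lemma 21.** If slow sequences $\mathbf f$ and $\mathbf g$ have the same profile, then $B(\mathbf f)\cap B(\mathbf g)\ne\emptyset$.

*Proof:* Let the lengths be $N$ and $N'$, and put $Q=[N]\times[N']$. Call $(a,b)\in Q$ *reachable* if some walks on $\mathbf f$ and $\mathbf g$ start at $1$, end at $a$ and $b$ respectively, and have the same trace. The profile determines the first entry, so $(1,1)$ is reachable. Let $D\subseteq\mathbb Z^2$ consist of the points that are coordinatewise at most some reachable point. Suppose, for a contradiction, that $(N,N')\notin D$.

Let $P_d$ be the lowest point outside $D$ on the diagonal $b-a=d$. If $P_d=(a,b)$, then $(a-2,b-1)\in D$ and $(a,b+1)\notin D$. Hence $P_{d+1}$ is $(a-1,b)$ or $(a,b+1)$.

It follows that the points $P_d$ in $Q$ form a path with unit steps. This path is non-empty, since it contains the first point outside $D$ on any increasing lattice path from $(1,1)$ to $(N,N')$. Its first point has $a=N$ or $b=1$, and its last has $a=1$ or $b=N'$.

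Let $I$ and $J$ be the projections of the path. Either both are initial intervals, or both are final intervals, or one of them is the whole index set. Since the profiles agree, in each case one of the ranges $f(I)$ and $g(J)$ contains the other.

At each point $(a,b)$ of the path we have $f_a\ne g_b$, for otherwise $(a-1,b-1)\in D$ would make it reachable. The difference $f_a-g_b$ changes by at most $1$ per step, so it has constant sign, say positive. Then $\max f(I)>\max g(J)$ and $\min f(I)>\min g(J)$. Neither range contains the other, a contradiction. ∎

**Theorem 22.** The following bounds hold.

1. $A_{2,\ell}(n)\le(\ell+1)^216^\ell$ for all $n$ and $\ell$.
2. $A_{3,1}(n)\le e^{O(\sqrt n)}$.
3. $q^{\mathsf{cap}(q,1)}\le\frac12\left(q-2+\sqrt{q^2-4}\right)$ for all $q\ge3$.

*Proof:* 1) We may assume $n\ge\ell$. Identify a binary composition of $\ell$ letters with its weight. The core is then a slow sequence in $[0,\ell]$. Each chain in its profile has at most $(\ell+1)2^{\ell+1}$ possible values. Suppose two inputs share this profile, their first $\ell-1$ letters, and their last $\ell-1$ letters. Reading the partial windows in order, and the cores as in Lemma 21, gives a common output. The number of classes is at most $(\ell+1)^24^{\ell+1}4^{\ell-1}$.

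2) Each $\mathbf x\in\mathbb Z_3^n$ is the reduction modulo $3$ of a unique slow sequence with $f_1\in\{0,1,2\}$. By Lemma 21 it suffices to count profiles.

The prefix chain is determined by its starting point, its length, the side of its first extension, and the set of $j$ for which extensions $j$ and $j+1$ are on opposite sides. Between two such extensions the sequence takes at least $j+1$ steps, so this set has sum at most $n$. With $\theta=n^{-1/2}$, the number of such sets is at most
$$e^{\theta n}\prod_{j\ge1}(1+e^{-\theta j})\le e^{\theta n+1/\theta}=e^{2\sqrt n}.$$
The suffix chain is counted in the same way. Hence there are $O(n^3e^{4\sqrt n})$ profiles.

3) This bound also follows from the result of [6] for duplications of length at most two. We include a short proof. Reduce $\mathbf x$ by the replacements $aa\to a$ and $abab\to ab$ until none applies, reaching a sequence $\mathbf r$ of length $m\le n$. Then $\mathbf x$ is the trace of a slow complete walk on $\mathbf r$. All such walks have prefix ranges $[1,j]$ and suffix ranges $[j,m]$, $j\in[m]$. By Lemma 21, at most one codeword reduces to $\mathbf r$.

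Among reduced sequences of length $m\ge2$, let $u_m$ count those ending in a factor $aba$, and $v_m$ the others. Then
$$u_{m+1}=v_m,\qquad v_{m+1}=(q-2)(u_m+v_m).$$
Their growth rate is the larger root of $\lambda^2=(q-2)(\lambda+1)$. ∎

**Corollary 23.** Let $q\ge2$ and $\ell\ge1$. Then $\mathsf{cap}(q,\ell)>0$ if and only if $q\ge4$, or $q=3$ and $\ell\ge2$. For fixed $\ell$ and $q\to\infty$,
$$q^{\mathsf{cap}(q,\ell)}=\begin{cases}q-1-1/q+O(q^{-2})&\ell=1,\\ q-O_\ell(1/q)&\ell\ge2.\end{cases}$$

*Proof:* Combine Theorems 13, 14, 19 and 22 with the trivial bound $\mathsf{cap}(q,\ell)\le1$, noting that $\frac12(q-2+\sqrt{q^2-4})=q-1-1/q-O(q^{-3})$. ∎

**Table I.** The optimal asymptotic rate under arbitrary backtracking.

| $q$ | $\ell$ | $\mathsf{cap}(q,\ell)$ | Comment |
|---|---|---|---|
| $2$ | any | $=0$ | Theorem 22, bounded code size |
| $3$ | $1$ | $=0$ | Theorem 22, size at most $e^{O(\sqrt n)}$ |
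| $3$ | $\ge2$ | $\ge\frac1{34\ell}\log_34$ | Theorem 14 |
| $\ge4$ | any | $\ge\frac1{34}\log_q4$ | Theorem 13 |
| $4$ | $5$ | $\ge0.1$ | Theorem 15 |
| $4$ | $9$ | $\ge0.244$ | Theorem 15 |
| $4$ | $\to\infty$ | $\ge\frac12-o(1)$ | Theorem 15 |
| $\to\infty$ | $1$ | $=\log_q(q-1-1/q+O(q^{-2}))$ | Corollary 23 |
| $\to\infty$ | fixed, $\ge2$ | $=\log_q(q-O_\ell(1/q))$ | Corollary 23 |

## VII. Conclusion

We have shown that backtracking can be corrected at a positive rate with no assumption on the number, lengths or overlap of the slips, provided the reading runs from end to end without skipping or other noise. We determined exactly which alphabets and window lengths permit this. For letter-by-letter reading, the DNA alphabet is the smallest that does.

The exact rate remains unknown for every pair $(q,\ell)$ for which it is positive. The constants in Section V are very large, so that argument says nothing about $q=4$, where our bounds give $1/34\le\mathsf{cap}(4,1)\le\log_4(1+\sqrt3)$. We also do not know whether echo-free sequences attain the optimal rate for $\ell=1$, or whether the rates of Theorem 19 can be reached with efficient encoding.
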